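# Minimax estimation of the eigenfunctions of the average Fréchet derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenfunctions of the average Fréchet derivative of Lee and Li (2022) form a basis of the functional central subspace. The known rates for this basis divide the error of an estimated operator by the smallest eigengap. We determine the minimax rate and show that, for small gaps, it is faster than any bound of that form. The rate has three terms with three different exponents, and the slowest exponent, that of the regression operator, is not paired with an eigengap. We attain it by estimating a dual Gram operator at several resolutions. Matching lower bounds, without logarithmic factors, hold for every admissible spectrum when the intrinsic dimension is bounded. When the dimension diverges, they hold in the worst case over spectra with a given smallest eigenvalue and gap. We also obtain the optimal rate for the subspace and the sharp threshold for determining its dimension.

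*Key words and phrases.* Functional central subspace, function-on-function regression, eigengap, minimax rate, reproducing kernel Hilbert space.

## 1. Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X$ by a few linear functionals that retain its information about a response $Y$ (Li (1991)). One group of methods finds these functionals from moments of $X$ given $Y$, under a linearity condition on the law of $X$. A second group uses gradients of the regression function and needs no such condition (Härdle and Stoker (1989), Xia et al. (2002), Fukumizu and Leng (2014)).

Lee and Li (2022) carried the second approach over to random functions. Their target is a positive operator $M$, the average Fréchet derivative, with eigenvalues $\lambda_1>\cdots>\lambda_q>\lambda_{q+1}=0$ and eigenfunctions $\phi_k$. The dimension $q$ may diverge. Let $\nu_q=\min_{k\le q}(\lambda_k-\lambda_{k+1})$. With the best tuning, their main result (Theorem 7) is

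$$
\max_{k\le q}\|\hat\phi_k-\phi_k\|=O_P\big[\nu_q^{-1}n^{-\beta_1\beta_2(1/2-b)/\{(1+\beta_1)(2+\beta_2)\}}\big]. \tag{1}
$$

Here $\beta_1$ measures the smoothness of the regression, $\beta_2$ measures the spectral decay of two kernel covariance operators, and $n^{-b}$ is the smallest gap among their leading eigenvalues.

In this article we find the optimal rate for this problem. Put $\beta=\beta_1$, $p=1/(1+\beta_2)$, and

$$
r_n=n^{-\beta/(2\beta+1+p)},\qquad t_n=n^{-\beta/(2\beta+1+p/2)},\qquad s_n=n^{-\beta/(2\beta+1)}.
$$

Thus $r_n^2\ll s_n\ll t_n\ll r_n$. We construct an estimator for which, up to signs,

$$
\max_{k\le q}\|\hat\phi_k-\phi_k\|=O_P\Big(\frac{r_n}{\sqrt{\lambda_q}}+\frac{s_n}{\nu_q}\Big), \tag{2}
$$

with no restriction on $q$. For bounded $q$, the same estimator recovers each $\phi_k$ at the rate

$$
\rho_{n,k}=\frac{r_n}{\sqrt{\lambda_k}}+\frac{\sqrt{\lambda_k}\,s_n}{\gamma_k}+\frac{t_n^2}{\gamma_k}, \tag{3}
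$$

where $\gamma_k$ is the distance from $\lambda_k$ to the rest of the spectrum. We prove lower bounds matching both (2) and (3). Three lines of earlier work bear on these results.

First, the regression operator, from which $M$ is built, is now known to be estimable at the rate $r_n$. See Blanchard and Mücke (2018) for scalar responses, and Li et al. (2022) and Meunier et al. (2024) for Hilbert space-valued responses. Choi, Tang and Li (2026) obtained $r_n$ for the eigenfunctions in nonlinear SDR, with a fixed spectrum and $(1-p)/2<\beta\le1$. Inserting such results into the argument of Lee and Li improves (1) to $r_n/\nu_q$, which we take as the benchmark. That argument can go no further, since we show that $M$ itself cannot be estimated faster than $r_n$. Yet (2) is of smaller order than the benchmark whenever $\nu_q\to0$, and hence whenever $q\to\infty$.

Second, Chen et al. (2023) proved that functional sliced inverse regression is minimax optimal for the central subspace, with a scalar response and the linearity condition. Zhu et al. (2026) studied subspace recovery by kernel gradients in Euclidean multi-index models. Both works address the subspace, whereas (1) concerns the individual eigenfunctions.

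Third, in matrix denoising, eigenvectors can be recovered when their gaps are below the norm of the noise (Cheng, Wei and Chen (2020), Li et al. (2021)), and left and right singular vectors can have different rates (Cai and Zhang (2018)). We use both insights. Our problem is ill-posed, however, so there is no unbiased noisy version of $M$ to start from, and each term of (3) requires a different amount of regularization. To combine them we borrow two devices from the estimation of nonlinear functionals: products of undersmoothed estimates from separate samples (Bickel and Ritov (1988), Newey and Robins (2018)), and hyperbolic truncation (Robins et al. (2008)).

Section 2 describes the model, and Section 3 the estimator. Section 4 states the upper and lower bounds, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Average Fréchet derivatives

This section introduces the assumptions, the target operator and its dual.

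**2.1. *Functional regression operator.*** Let $X$ and $Y$ take values in separable real Hilbert spaces $\Omega_X$ and $\Omega_Y$. Let $\kappa_X,\kappa_Y$ be kernels on these spaces, with separable reproducing kernel Hilbert spaces $\mathcal H_X,\mathcal H_Y$. We suppose that $\Phi(x)=\kappa_X(\cdot,x)$ is continuously Fréchet differentiable, with derivative $D(x):\Omega_X\to\mathcal H_X$. The gradient of $f\in\mathcal H_X$ at $x$ is then $D(x)^*f$. Let $\Sigma$ be the covariance operator of $\Phi(X)$.

For the central subspace, put $\mathcal G=\mathcal H_Y$ and $\Psi(y)=\kappa_Y(\cdot,y)$. For the central mean subspace, put $\mathcal G=\Omega_Y$ and $\Psi(y)=y$. Fix positive constants $\beta=\beta_1$, $\beta_2$ and $L$.

**Assumption 1.** For some $\mu\in\mathcal G$ and some Hilbert–Schmidt operator $m:\mathcal G\to\mathcal H_X$,
$$\Psi(Y)=\mu+m^*\Phi(X)+\xi,\qquad E(\xi\mid X)=0,\qquad E(\|\xi\|^2\mid X)\le L.$$

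**Assumption 2.** We have $m=\Sigma^{\beta}m^0$ with $\|m^0\|_{\rm HS}\le L$. For every $d\ge1$, the eigenvalues of $\Sigma$ after the $d$th sum to at most $Ld^{-\beta_2}$.

**Assumption 3.** We have $E\|D(X)\|^{2+4\beta}\le L$ and $E\{\kappa_X(X,X)^\ell\}\le L$. Here $\ell=2$ if $\beta\ge1/2$, and otherwise $\ell$ is a fixed number exceeding $1+1/(2\beta)$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. The regression equation is Proposition 1 of Lee and Li (2022). Assumption 2 consists of their Assumption 6 and the predictor half of their Assumption 7. Our moment conditions differ from theirs, and hold for every law of $(X,Y)$ when $\Phi$ and $\Psi$ come from Gaussian kernels. We need no gaps in the spectrum of $\Sigma$ and no spectral condition on the response.

**2.2. *The target and its dual.*** The average Fréchet derivative is
$$M=E\{F(X)\},\qquad F(x)=D(x)^*mm^*D(x).$$
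Its trace is bounded uniformly over $\mathcal P$. Theorem 4 of Lee and Li (2022) states that, under their Assumptions 1–5, its closed range is the central subspace or the central mean subspace. This motivates the target but is not used in our proofs.

For a compact self-adjoint operator $A$, let $\lambda_k(A)$ be its $k$th largest positive eigenvalue, or zero if there is none. With $\lambda_0(A)=\infty$, put
$$\gamma_k(A)=\min\{\lambda_{k-1}(A)-\lambda_k(A),\ \lambda_k(A)-\lambda_{k+1}(A)\}.$$
We omit the argument when $A=M$. Let $q\le\infty$ be the rank of $M$, $\phi_k$ its unit eigenfunctions, and $\Pi$ the projection onto its closed range.

Let $(X^i,Y^i)$, $i\le n$, be an i.i.d. sample, $E_n$ the sample average, and $\mathbb X=(X^1,\dots,X^n)$. For a Hilbert–Schmidt operator $a:\mathcal G\to\mathcal H_X$, define
$$T(a):\mathcal G^n\to\Omega_X,\qquad T(a)(g_1,\dots,g_n)=n^{-1/2}\sum_{i=1}^nD(X^i)^*ag_i .$$
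With $T=T(m)$, put
$$M_n=TT^*=E_n\{F(X)\},\qquad G=T^*T.$$
The dual operator $G$ has the same nonzero eigenvalues as $M_n$, but is easier to estimate. An error $U$ in $T$ changes $M_n$ to first order through $UT^*$, which involves every direction of $\Omega_X$. It changes $G$ through $U^*T$, which involves only the directions in the range of $M$.

## 3. Sample estimation

We estimate the eigenvectors of $G$ and then map them back to $\Omega_X$.

**3.1. *Estimation at the operator level.*** Split the sample into halves $b=1,2$, whose sizes $n_b$ differ by at most one. In half $b$, let $\hat\Sigma_b$ be the sample covariance operator of $\Phi(X)$, and $\hat\Lambda_b:\mathcal G\to\mathcal H_X$ its sample cross-covariance with $\Psi(Y)$, both with divisor $n_b$. Let $g_\epsilon(x)=1/x$ for $x\ge\epsilon$, and $g_\epsilon(x)=0$ otherwise. Define
$$\hat m_b(\epsilon)=g_\epsilon(\hat\Sigma_b)\hat\Lambda_b,\qquad \hat T_b(\epsilon)=T\{\hat m_b(\epsilon)\}.$$

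We use the thresholds $\epsilon_r=r_n^{1/\beta}$, $\epsilon_t=t_n^{1/\beta}$ and $\epsilon_s=s_n^{1/\beta}$. For $0\le j\le J=\lfloor\log_2(\epsilon_t/\epsilon_s)\rfloor$, put
$$\epsilon_j=2^{-j}\epsilon_t,\qquad \epsilon_j'=2^{2j/(2+p)}\epsilon_t .$$
All of these lie in $[\epsilon_s,1]$, because $\epsilon_t^2\le\epsilon_s$. With $\operatorname{sym}(A)=(A+A^*)/2$, define

$$
\hat G=\operatorname{sym}\Big[\hat T_1(\epsilon_0)^*\hat T_2(\epsilon_0)+\sum_{j=1}^J\sum_{b=1}^2\{\hat T_b(\epsilon_j)-\hat T_b(\epsilon_{j-1})\}^*\hat T_{3-b}(\epsilon_j')\Big]. \tag{4}
$$

The double sum reduces the first-order bias from $t_n$ to $s_n$. Its noisier increments are paired with smoother factors, which keeps the second-order error at $t_n^2$.

Let $(\hat\lambda_k,\hat v_k)$ be the $k$th eigenpair of $\hat G$. Put $\tilde T=\{\hat T_1(\epsilon_r)+\hat T_2(\epsilon_r)\}/2$ and $\tilde M=\tilde T\tilde T^*$. Our estimator is

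$$
\hat\phi_k=\frac{(\tilde M+\hat\lambda_kI)^{-1}\tilde T\hat v_k}{\|(\tilde M+\hat\lambda_kI)^{-1}\tilde T\hat v_k\|}. \tag{5}
$$

If $\hat\lambda_k=0$ or the denominator vanishes, take any unit vector. The resolvent prevents the larger singular values of $\tilde T$ from amplifying the error in $\hat v_k$.

**3.2. *Estimation in coordinates.*** Let $(a_l,z_l)$ be the eigenpairs of the centered Gram matrix of $\kappa_X$ in half $b$. Writing $(f\otimes g)h=\langle g,h\rangle f$, we have
$$\hat m_b(\epsilon)=\sum_{i,i'}\Big(\sum_{l:\,a_l\ge n_b\epsilon}a_l^{-1}z_lz_l^{\mathsf T}\Big)_{ii'}\Phi(X^i)\otimes\Psi(Y^{i'}),$$
where $i,i'$ run over that half. Moreover, $D(x)^*\Phi(X^i)$ is the gradient of $\kappa_X(\cdot,X^i)$ at $x$. Hence (4) and (5) are finite matrix computations, and one decomposition of each Gram matrix serves all thresholds. The value of $q$ is not required.

## 4. Asymptotic properties

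All $O_P$ statements hold along every sequence of laws in $\mathcal P$, so the spectrum and $q$ may vary with $n$. The constants $C,c$ never depend on $n$, $q$ or the spectrum. We write $\operatorname{dist}(\phi,\phi')=\min_\pm\|\phi\pm\phi'\|$.

**4.1. *Upper bounds.*** We first give three supporting lemmas. The first concerns the errors $U_b(\epsilon)=\hat T_b(\epsilon)-T$.

**Lemma 1.** *For every $\eta>0$ there is a constant $C$ with the following property. For all large $n$, there is an $\mathbb X$-measurable event $\mathcal E$ of probability at least $1-\eta$ such that, with $\|A\|_{\mathcal E}^2=E(1_{\mathcal E}\|A\|_{\rm HS}^2)$, for $b=1,2$ and $\epsilon,\epsilon'\in[\epsilon_s,1]$:*

(a) $\|U_b(\epsilon)\|_{\mathcal E}\le C\{\epsilon^\beta+(n\epsilon^{1+p})^{-1/2}\}$;

(b) $E\{U_b(\epsilon)U_b(\epsilon)^*\mid\mathbb X\}\le C\epsilon^{2\beta}I$ *on* $\mathcal E$;

(c) $\|U_b(\epsilon)^*U_{3-b}(\epsilon')\|_{\mathcal E}\le C[(\epsilon\epsilon')^\beta+n^{-1}\{\epsilon(\epsilon')^{1+p}\}^{-1/2}]$.

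The second is a relative perturbation bound of the kind studied by Jirak and Wahl (2020). For $A\ge0$ and $\lambda>0$, write
$$|\Delta|_{A,\lambda}=\|(I+A/\lambda)^{-1/2}\Delta(I+A/\lambda)^{-1/2}\|.$$

**Lemma 2.** *Let $A\ge0$ and $\hat A$ be compact and self-adjoint. Put $\lambda=\lambda_k(A)$, $\gamma=\gamma_k(A)$ and $\eta=|\hat A-A|_{A,\lambda}$. If $\gamma>0$ and $\eta\le\gamma/12$, then $|\lambda_k(\hat A)-\lambda|\le2\eta$ and $\gamma_k(\hat A)\ge\gamma/2$. The $k$th unit eigenvectors satisfy $\operatorname{dist}(\hat v,v)\le12\eta/\gamma$.*

**Lemma 3.** *For $\lambda>0$, let $H(S)=(SS^*+\lambda I)^{-1}S$. For bounded operators $S,S'$,*
$$\|H(S)\|\le\frac1{2\sqrt\lambda},\qquad \|H(S')-H(S)\|\le\frac{5\|S'-S\|}{4\lambda}.$$

Next we expand the dual estimator.

**Theorem 1.** *Under Assumptions 1–3, with $U=U_1(\epsilon_J)+U_2(\epsilon_J)$,*
$$\hat G=G+\operatorname{sym}(U^*T)+R,\qquad\|R\|_{\rm HS}=O_P(t_n^2).$$
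*Moreover, $E(UU^*\mid\mathbb X)\le Cs_n^2I$ on the event $\mathcal E$ of Lemma 1.*

We can now state the main upper bound.

**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $K$ be a finite set of indices with $\gamma_k>0$, possibly depending on $n$, and put*
$$\omega_K^2=\sum_{l\ge1}\max_{k\in K}\frac{\lambda_l\wedge\lambda_k}{\gamma_k^2}.$$
*Then*
$$
\max_{k\in K}\operatorname{dist}(\hat\phi_k,\phi_k)=O_P\Big(\max_{k\in K}\frac{r_n}{\sqrt{\lambda_k}}+\omega_Ks_n+\max_{k\in K}\frac{t_n^2}{\gamma_k}\Big). \tag{6}
$$

For $K=\{1,\dots,q\}$ we have $\omega_K^2\le\operatorname{tr}(M)/\nu_q^2$. Since $t_n^2\le s_n$, this gives (2). For $K=\{k\}$ we have $\omega_K^2\le q\lambda_k/\gamma_k^2$, which gives (3) when $q$ is bounded.

The next theorem treats the operator, the subspace and its dimension. Part (a) is essentially a consequence of the known rate for $m$, and is included for comparison.

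**Theorem 3.** *Suppose Assumptions 1–3 hold.*

(a) $\|\tilde M-M\|_{\rm HS}=O_P(r_n)$.

(b) *Suppose $q<\infty$ and $\lambda_q\ge t_n^2$. The projection $\tilde\Pi$ onto $q$ leading eigenfunctions of $\tilde M$ satisfies $\|\tilde\Pi-\Pi\|_{\rm HS}=O_P(r_n/\sqrt{\lambda_q})$.*

(c) *Let $\hat q=\#\{k:\hat\lambda_k>\tau_n\}$, where $\tau_n/t_n^2\to\infty$. If $q<\infty$ and $\lambda_q/(\tau_n+qs_n^2)\to\infty$, then $P(\hat q=q)\to1$.*

**4.2. *Lower bounds.*** In this subsection $\Omega_X$ and $\Omega_Y$ are infinite-dimensional, and we consider either of two fixed kernels:

- **(K1)** the quadratic kernel $\kappa_X(x,x')=\langle x,x'\rangle+\langle x,x'\rangle^2/2$, with any $\beta>0$;
- **(K2)** the exponential kernel $\kappa_X(x,x')=e^{\langle x,x'\rangle}-1$, with $0<\beta<1/2$.

We suppose that $\langle\Psi(y),\Psi(y')\rangle$ depends only on $\|y\|$, $\|y'\|$ and $\langle y,y'\rangle$, and is scaled so that $\|\Psi(y)-\Psi(-y)\|=2$ for unit $y$. This covers $\Psi(y)=y$ and a rescaled Gaussian $\kappa_Y$.

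Put $a=\min\{1/2,\ p/(p+2\beta)\}$. Call a finite spectrum $\boldsymbol\lambda=(\lambda_1\ge\dots\ge\lambda_q>0)$ *admissible* if $\sum_l\lambda_l^a\le1/16$. For bounded $q$, it suffices that $\lambda_1$ be below a constant. Let $\mathcal P(\boldsymbol\lambda)$ consist of the laws in $\mathcal P$ for which $M$ has exactly these nonzero eigenvalues.

**Theorem 4.** *Under* (K1) *or* (K2), *there is $c>0$ such that the following hold for all sufficiently large $L$ and $n$, uniformly over $q$ and admissible $\boldsymbol\lambda$.*

(a) *For every $k$ with $\gamma_k>0$,*
$$\inf_{\check\phi}\sup_{P\in\mathcal P(\boldsymbol\lambda)}P\{\operatorname{dist}(\check\phi,\phi_k)\ge c(1\wedge\rho_{n,k})\}\ge1/4,$$
*where the infimum is over all estimators.*

(b) *In the same sense, the operator-norm error is at least $c(1\wedge r_n/\sqrt{\lambda_q})$ for estimating $\Pi$, and at least $c(\lambda_1\wedge\sqrt{\lambda_1}\,r_n)$ for estimating $M$.*

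(c) *If $\lambda_q\le ct_n^2$, every estimator of the rank errs with probability at least $1/4$ under some law in $\mathcal P(\lambda_1,\dots,\lambda_q)\cup\mathcal P(\lambda_1,\dots,\lambda_{q-1})$.*

Combining the upper and lower bounds gives the minimax rates in probability.

**Corollary 1.** *Consider the setting of Theorem 4.*

(a) *For bounded $q$, every admissible $\boldsymbol\lambda$ and every $k$ with $\gamma_k>0$, the minimax rate for $\phi_k$ over $\mathcal P(\boldsymbol\lambda)$ is $1\wedge\rho_{n,k}$.*

(b) *Let $q\ge2$, possibly diverging, and let $0<\nu\le\lambda$ satisfy $q(\lambda+q\nu)^a\le1/64$. Over the laws in $\mathcal P$ of rank $q$ with $\lambda_q\ge\lambda$ and $\nu_q\ge\nu$, the minimax rate for $\max_{k\le q}\operatorname{dist}(\check\phi_k,\phi_k)$ is*
$$1\wedge\big(r_n/\sqrt\lambda+s_n/\nu\big).$$

*The estimator* (5) *attains both rates.*

Three consequences deserve comment. First, take $\beta_1=1/4$, $\beta_2=1$ and $\lambda_q\asymp1$. The bounds compare as follows.

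| Bound | Uniform error | Gap needed for consistency |
|---|---|---|
| Lee and Li (2022), even with $b=0$ | $n^{-1/30}/\nu_q$ | $\nu_q\gg n^{-1/30}$ |
| Optimal rate for $M$, divided by the gap | $n^{-1/8}/\nu_q$ | $\nu_q\gg n^{-1/8}$ |
| Theorem 2 (minimax) | $n^{-1/8}+n^{-1/6}/\nu_q$ | $\nu_q\gg n^{-1/6}$ |

Thus two eigenfunctions can be separated even when their eigenvalues differ by less than the minimax error of $M$.

Second, the last term of (3) is not redundant. Since $r_ns_n\ll t_n^2$, one can have
$$r_n\ll\sqrt{\lambda_k}\ll t_n^2/s_n,\qquad t_n^2\ll\gamma_k\ll t_n^2\sqrt{\lambda_k}/r_n.$$
In this range the last term dominates and tends to zero.

Third, for bounded $q$, the threshold for determining the dimension is $\lambda_q\asymp t_n^2$, while that for estimating the subspace is $\lambda_q\asymp r_n^2$. Between these thresholds the dimension can be recovered although the subspace cannot.

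## 5. Discussion

We close by describing the scope of the results.

(a) Compared with Lee and Li (2022), we add a bound on the conditional variance of $\Psi(Y)$ and a higher moment of $\kappa_X(X,X)$. Our condition on $D$ is stronger than their fourth moment only when $\beta>1/2$. For (2), their condition suffices: Step 1 in the proof of Theorem 2 can then use $\|M_n-M\|=O_P(n^{-1/2})$.

(b) The lower bounds are proved for (K1) and (K2), and we do not claim them for every kernel. The laws used have convex support with nonempty interior, so $\Sigma$ is injective. Under (K2), $\mathcal H_X$ is also dense in $L_2(P_X)$ modulo constants. Imposing these further conditions of Lee and Li therefore does not improve the rates.

(c) The restriction $\beta<1/2$ in (K2) excludes only a degenerate case. For this kernel, any $f\in\operatorname{ran}(\Sigma^{1/2})$ has the form $f(x)=E\{h(X)e^{\langle x,X\rangle}\}$ with $h\in L_2(P_X)$. Suppose $f$ depends only on the projection of $x$ onto a closed subspace $\mathcal S$. Differentiating along $u\perp\mathcal S$ and using uniqueness of Laplace transforms gives $h(X)\langle u,X\rangle=0$ almost surely. Hence $f=0$ unless $P(X\in\mathcal S)>0$.

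(d) For an individual spectrum with diverging $q$, our bounds for $\phi_k$ may differ by a factor of up to $\sqrt q$. As in (1), the tuning uses $\beta_1,\beta_2$, and the curves are fully observed. We have not studied adaptation or finite-sample performance.

## Appendix: Proofs

**A.1. *Supporting lemmas.*** We use the matrix Chernoff inequality (Tropp (2012), Theorem 1.1) in the following form. For $n$ i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $R$, the average is at least $I/2$ with probability at least $1-de^{-n/(8R)}$.

**Lemma A.1.** *Let $A$ be a random positive semidefinite $d\times d$ matrix with $E\{\|A\|1(\|A\|>B)\}\le\delta$, where $0<\delta\le B$. Then $EA\le2E_nA+2\delta I$ with probability at least $1-de^{-n\delta/(16B)}$.*

*Proof.* Put $A'=A1(\|A\|\le B)+\delta I$, so that $EA\le EA'$ and $A'\le A+\delta I$. Apply the Chernoff inequality to $(EA')^{-1/2}A'(EA')^{-1/2}$, whose norm is at most $2B/\delta$. ∎

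*Proof of Lemma 1.* Fix a half $b$ and write $E_b$ for its average. Put $Z=\Phi(X)-E\Phi(X)$. Let $Q_\epsilon$ be the spectral projection of $\hat\Sigma_b$ for $[0,\epsilon)$. We first show that

$$
\sup_{\epsilon_s\le\epsilon\le1}\epsilon^{-\beta}\|Q_\epsilon\Sigma^\beta\|=O_P(1). \tag{7}
$$

By Jensen's inequality, $\|Q_\epsilon\Sigma^{u}\|\le\|Q_\epsilon\Sigma^{u'}\|^{u/u'}$ for $0<u\le u'$.

Suppose $\beta\ge1/2$. Then $n^{-1/2}\le\epsilon\wedge\epsilon^\beta$ throughout the range of $\epsilon$. Since $E\|Z\|^4\le C$, we have $\Delta=\|\hat\Sigma_b-\Sigma\|=O_P(n^{-1/2})$. The bound $\|Q_\epsilon\Sigma\|\le\epsilon+\Delta$ gives $\|Q_\epsilon\Sigma^u\|=O_P(\epsilon^u)$, uniformly in $\epsilon$, for $0<u\le1$. For $1<u\le\beta$,
$$\|Q_\epsilon\Sigma^u\|\le\epsilon\|Q_\epsilon\Sigma^{u-1}\|+\Delta\|\Sigma\|^{u-1},$$
and (7) follows by induction.

Suppose $\beta<1/2$. Let $P_d$ project onto $d$ leading eigenfunctions of $\Sigma$, and take $d=\lceil n^{1/\beta_2}\rceil$. Then $E\|(I-P_d)Z\|^2\le L/n$. Apply Lemma A.1 to $P_dZ\otimes P_dZ$, with $\delta=\epsilon_s$ and $B=C\epsilon_s^{-1/(\ell-1)}$. The ratio $n\delta/B\asymp\epsilon_s^{-2\beta+1/(\ell-1)}$ is a positive power of $n$. Hence, with probability tending to one, every unit vector $v$ satisfies
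$$
\begin{aligned}
\langle v,\Sigma v\rangle&\le2E_b\langle v,P_dZ\rangle^2+2\epsilon_s+L/n\\
&\le4\langle v,\hat\Sigma_bv\rangle+4\|E_bZ\|^2+4E_b\|(I-P_d)Z\|^2+2\epsilon_s+L/n .
\end{aligned}
$$
The second and third terms are $O_P(1/n)$. Thus $\|Q_\epsilon\Sigma^{1/2}\|=O_P(\epsilon^{1/2})$ uniformly in $\epsilon$, which gives (7).

Let $\mathcal E$ be the event that $E_n\|D(X)\|^2$ and the suprema (7) for both halves are below a large constant. Assumption 1 gives
$$\hat m_b(\epsilon)-m=-Q_\epsilon m+N,\qquad N=g_\epsilon(\hat\Sigma_b)E_b\{(Z-E_bZ)\otimes\xi\}.$$
Given $\mathbb X$, the errors $\xi^i$ are independent and centered. Therefore $E(N\mid\mathbb X)=0$ and
$$E(NN^*\mid\mathbb X)\le Ln_b^{-1}g_\epsilon(\hat\Sigma_b)\hat\Sigma_bg_\epsilon(\hat\Sigma_b)=Ln_b^{-1}g_\epsilon(\hat\Sigma_b).$$
Let $\hat d(\epsilon)$ be the rank of $g_\epsilon(\hat\Sigma_b)$. Split $S_b=E\{U_b(\epsilon)U_b(\epsilon)^*\mid\mathbb X\}$ into its bias part $S_b'$ and variance part $S_b''$, both positive. Since $T(a)T(a)^*=E_n(D^*aa^*D)$, on $\mathcal E$ we have

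$$
\operatorname{tr}S_b'\le C\epsilon^{2\beta},\qquad\|S_b''\|\le\frac C{n\epsilon}\le C\epsilon^{2\beta},\qquad\operatorname{tr}S_b''\le\frac{C\hat d(\epsilon)}{n\epsilon}. \tag{8}
$$

For every $d$, Ky Fan's principle gives $\hat d(\epsilon)\le d+\epsilon^{-1}\operatorname{tr}\{(I-P_d)\hat\Sigma_b\}$. Taking $d=\lceil\epsilon^{-p}\rceil$ yields $E\hat d(\epsilon)\le C\epsilon^{-p}$. This proves (a) and (b).

For (c), take $b=1$, with threshold $\epsilon$ in the first half and $\epsilon'$ in the second. The halves are independent given $\mathbb X$, so
$$E(\|U_1^*U_2\|_{\rm HS}^2\mid\mathbb X)=\operatorname{tr}(S_1S_2)\le\|S_2\|\operatorname{tr}S_1'+\|S_1''\|\operatorname{tr}S_2'+\|S_1''\|\operatorname{tr}S_2''.$$
Apply (8) and take expectations. ∎

*Proof of Lemma 2.* Put $W=(I+A/\lambda)^{1/2}$. Since $\pm(\hat A-A)\le\eta W^2$, the min–max principle gives
$$|\lambda_l(\hat A)-\lambda_l(A)|\le\eta\{1+\lambda_l(A)/\lambda\}\quad\text{for all }l.$$
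In particular, $\hat\lambda=\lambda_k(\hat A)$ is within $2\eta\le\gamma/6$ of $\lambda$.

Because $\gamma\le\lambda$, every $x\ge0$ with $|x-\lambda|\ge\gamma$ satisfies $1+x/\lambda\le3|x-\lambda|/\gamma$. Each other eigenvalue therefore moves by at most a quarter of its distance from $\lambda$, and $\gamma_k(\hat A)\ge\gamma/2$. For the same $x$,
$$|x-\hat\lambda|\ge\tfrac56|x-\lambda|\ge\tfrac\gamma4(1+x/\lambda).$$
Let $u$ be the projection of $\hat v$ onto $v^\perp$. Projecting $(\hat\lambda I-A)\hat v=(\hat A-A)\hat v$ onto $v^\perp$ gives
$$\tfrac\gamma4\|Wu\|\le\|W^{-1}(\hat\lambda I-A)u\|\le\eta\|W\hat v\|\le\eta(\sqrt2+\|Wu\|).$$
Hence $\|u\|\le6\sqrt2\,\eta/\gamma$. Finally, $\operatorname{dist}(\hat v,v)\le\sqrt2\|u\|$. ∎

*Proof of Lemma 3.* The first bound follows from $x/(x^2+\lambda)\le1/(2\sqrt\lambda)$. The second follows from the first and the identity
$$H(S')-H(S)=(S'S'^*+\lambda I)^{-1}\{\lambda(S'-S)-S'(S'-S)^*S\}(S^*S+\lambda I)^{-1}.\qquad∎$$

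**A.2. *Upper bounds.***

*Proof of Theorem 1.* Substitute $\hat T_b=T+U_b$ in (4). The linear terms telescope to $\operatorname{sym}(U^*T)$, and $R$ is the expression (4) with $U_b$ in place of $\hat T_b$. With $\theta=p/(2+p)$,
$$\epsilon_j\epsilon_j'=2^{-\theta j}\epsilon_t^2,\qquad\epsilon_j(\epsilon_j')^{1+p}=2^{\theta j}\epsilon_t^{2+p},\qquad n^{-1}\epsilon_t^{-1-p/2}=t_n^2.$$
Lemma 1(c) now gives
$$\|R\|_{\mathcal E}\le Ct_n^2\sum_{j\ge0}(2^{-\beta\theta j}+2^{-\theta j/2})\le Ct_n^2 .$$
The last assertion follows from Lemma 1(b), since $\epsilon_s\le\epsilon_J<2\epsilon_s$. ∎

*Proof of Theorem 2.* Let $\rho$ be the rate in (6). The loss is bounded, so by passing to subsequences we may suppose $\rho\to0$. Put $h(x)=\max_{k\in K}(x\wedge\lambda_k)/\gamma_k^2$, so that $\omega_K^2=\sum_lh(\lambda_l)$. Note that $F(X)$ vanishes on $\ker M$ almost surely.

*Step 1: from $M$ to $M_n$.* Write $F=F'+F''$, where $F'=F1(\operatorname{tr}F\le\epsilon_s^{-1})$. Assumption 3 gives $E(\operatorname{tr}F)^{1+2\beta}\le C$. With $\Delta=(E_n-E)F'$, it follows that

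$$
E\operatorname{tr}F''\le Cs_n^2,\qquad E\|\Delta\phi_l\|^2\le\frac{\lambda_l}{n\epsilon_s}=s_n^2\lambda_l. \tag{9}
$$

For every $k\in K$,
$$\frac{|\Delta|_{M,\lambda_k}^2}{\gamma_k^2}\le\sum_{l\le q}\frac{\lambda_k\|\Delta\phi_l\|^2}{(\lambda_k+\lambda_l)\gamma_k^2}\le\sum_{l\le q}\frac{h(\lambda_l)}{\lambda_l}\|\Delta\phi_l\|^2.$$
The last sum does not depend on $k$ and has mean at most $s_n^2\omega_K^2$. Also $\|(E_n-E)F''\|=O_P(s_n^2)$. Hence $\max_{k\in K}|M_n-M|_{M,\lambda_k}/\gamma_k=O_P(\rho)$.

Let $T=\sum_l\bar\lambda_l^{1/2}\bar\phi_l\otimes\bar v_l$ be a singular value decomposition, which depends only on $\mathbb X$. By Lemma 2, $\max_{k\in K}\operatorname{dist}(\bar\phi_k,\phi_k)=O_P(\rho)$. With probability tending to one, we also have $|\bar\lambda_k-\lambda_k|\le\lambda_k/6$ and $\gamma_k(G)\ge\gamma_k/2$ for all $k\in K$.

*Step 2: from $G$ to $\hat G$.* On this event, Theorem 1 gives, for all $k\in K$,
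$$
\begin{aligned}
|\hat G-G|_{G,\bar\lambda_k}&\le\|R\|+\Big(\sum_l\frac{\bar\lambda_l\bar\lambda_k}{\bar\lambda_l+\bar\lambda_k}\|U^*\bar\phi_l\|^2\Big)^{1/2}\\
&\le\|R\|+\gamma_k\Big(2\sum_lh(\bar\lambda_l)\|U^*\bar\phi_l\|^2\Big)^{1/2}.
\end{aligned}
$$
On $\mathcal E$, the last sum has conditional mean at most $Cs_n^2\operatorname{tr}h(M_n)$ given $\mathbb X$. Since $h(x)\le h(y)(1+x/y)$ for $x\ge0$ and $y>0$,
$$E\operatorname{tr}h(M_n)=\sum_{l\le q}E\langle\phi_l,h(M_n)\phi_l\rangle\le\sum_{l\le q}h(\lambda_l)\Big(1+\frac{E\langle\phi_l,M_n\phi_l\rangle}{\lambda_l}\Big)=2\omega_K^2.$$
A second application of Lemma 2 gives $\max_{k\in K}\operatorname{dist}(\hat v_k,\bar v_k)=O_P(\rho)$. It also gives $\hat\lambda_k/\lambda_k\in[1/2,2]$ for all $k\in K$, with probability tending to one.

*Step 3: return to $\Omega_X$.* Apply Lemma 3 with $\lambda=\hat\lambda_k$. We have $H(T)\bar v_k=c_k\bar\phi_k$, where $c_k=\bar\lambda_k^{1/2}/(\bar\lambda_k+\hat\lambda_k)\asymp\lambda_k^{-1/2}$. After aligning signs,
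$$\|c_k^{-1}H(\tilde T)\hat v_k-\bar\phi_k\|\le C\{\lambda_k^{-1/2}\|\tilde T-T\|+\|\hat v_k-\bar v_k\|\}.$$
Normalizing the first vector at most doubles this distance. Lemma 1(a) gives $\|\tilde T-T\|_{\rm HS}=O_P(r_n)$, and (6) follows. ∎

*Proof of Theorem 3.* Summing (9) over $l$ gives $\|M_n-M\|_{\rm HS}=O_P(s_n)$. Part (a) follows because $\|T\|=O_P(1)$ and $\|\tilde T-T\|_{\rm HS}=O_P(r_n)$.

In (b) and (c) we have $\lambda_q\ge t_n^2$ for large $n$, and hence $q\le C/t_n^2$. Apply Lemma A.1 to $F(X)$ on the range of $M$, with $B=\epsilon_s^{-1}$ and $\delta=\lambda_q/4$. Its hypothesis follows from (9), and $n\delta/B\ge t_n^2/(4s_n^2)$ grows as a power of $n$. Thus $\bar\lambda_q\ge\lambda_q/4$ with probability tending to one. On this event, $T$ and $M$ have the same range.

Since $\tilde\Pi\tilde T$ is a best rank-$q$ approximation of $\tilde T$,
$$\bar\lambda_q^{1/2}\|(I-\tilde\Pi)\Pi\|_{\rm HS}\le\|(I-\tilde\Pi)T\|_{\rm HS}\le2\|\tilde T-T\|_{\rm HS}.$$
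Part (b) follows from $\|\tilde\Pi-\Pi\|_{\rm HS}=\sqrt2\|(I-\tilde\Pi)\Pi\|_{\rm HS}$.

For (c), Theorem 1 gives $\|\Pi U\|_{\rm HS}=O_P(\sqrt q\,s_n)$ and, for unit $v$,
$$\langle v,\hat Gv\rangle=\|Tv\|^2+\langle\Pi Uv,Tv\rangle+\langle v,Rv\rangle .$$
On $\ker T$, which has codimension $q$, this is at most $\|R\|=o_P(\tau_n)$. On its orthogonal complement $\|Tv\|^2\ge\lambda_q/4$, so the form is at least $\lambda_q/8>\tau_n$ with probability tending to one. The min–max principle gives $\hat\lambda_{q+1}\le\tau_n<\hat\lambda_q$. ∎

**A.3. *Lower bounds.*** We first construct the predictor. Fix an orthonormal basis $(u_j)$ of $\Omega_X$ and write $x_j=\langle x,u_j\rangle$. The monomials $x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H_X$. The multi-indices satisfy $1\le|\alpha|\le2$ under (K1), and $1\le|\alpha|<\infty$ under (K2).

Let $w_j\ge0$, $j\ge3$, satisfy $\sum_jw_j^p\le1/4$, and take $n$ so large that $\epsilon_s\le1/4$. Let $\Gamma$ be the law of a centered Gaussian element with independent coordinates of variances $4^{-j}$, $j\ge3$, conditioned to have norm at most one. Put $X=X'+X''$, with independent summands defined as follows.

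- The element $X'$ lies in the plane of $u_1,u_2$. It is uniform on $[0,1]\times\{0\}$, on $\{0\}\times[-1,1]$, or on $[-1,1]^2$, with probabilities $1/4$, $1/4$ and $\epsilon_s$. Otherwise it is zero.
- The element $X''$ is uniform on the segment $[-u_j,u_j]$ with probability $w_j$, and is drawn from $\Gamma$ with probability $1/4$. Otherwise it is zero.

Then $\|X\|\le\sqrt3$, so Assumption 3 holds. Every $|X_j|\le1$, and the law is invariant under a sign change of any coordinate $j\ge2$. Moreover,

$$
EX_1=1/8,\qquad EX_1X_2^2=0,\qquad EX_1^2X_2^2=\epsilon_s/9. \tag{10}
$$

**Lemma A.2.** *Uniformly in $n$ and $(w_j)$, we have $\sum_{k>d}\lambda_k(\Sigma)\le Cd^{-\beta_2}$. If $f=b_0x_1x_2+\sum_{j\ge1}b_jx_j$ is a finite sum, with $b_j=0$ whenever $w_j=0$, then*

$$
\|\Sigma^{-\beta}f\|^2\le C\Big(b_0^2\epsilon_s^{-2\beta}+b_1^2+b_2^2+\sum_{j\ge3}b_j^2w_j^{-2\beta}\Big). \tag{11}
$$

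*Proof.* Jensen's inequality gives $\operatorname{tr}\Sigma^p\le\sum_\alpha(EX^{2\alpha}/\alpha!)^p$. Under $\Gamma$, $EX^{2\alpha}/\alpha!\le2\prod_j(2\cdot4^{-j})^{\alpha_j}$. By independence and subadditivity of $x\mapsto x^p$,
$$\operatorname{tr}\Sigma^p\le\Big\{\sum_{i\ge0}(i!)^{-p}\Big\}^2\Big[1+\sum_jw_j^p\sum_{i\ge1}(i!)^{-p}+\prod_{j\ge3}\{1-(2\cdot4^{-j})^p\}^{-1}\Big]\le C.$$
Thus $\lambda_k(\Sigma)\le Ck^{-1/p}$, which proves the first claim.

Under (K1), the matrix of $\Sigma$ is the covariance matrix of the basis monomials. By symmetry, independence and (10), the following mutually orthogonal spaces are invariant:
$$\operatorname{span}\{x_1,x_1^2,x_2^2\},\quad\operatorname{span}\{x_2\},\quad\operatorname{span}\{x_1x_2\},\quad\operatorname{span}\{x_j,x_1x_j\}\ \ (j\ge3).$$
On the first two, $\Sigma\ge cI$, because no nonzero element is constant on both segments used for $X'$. On the third, $\Sigma=(\epsilon_s/9)I$. On the fourth, its matrix is $EX_j^2$ times the second-moment matrix of $(1,X_1)$, which is at least $cw_jI$. This proves (11).

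Under (K2), let $\Theta$ be one of the segments or the square. Let $\Sigma_\Theta$ be the covariance operator of $\Phi$ under the uniform law on $\Theta$. Put $\psi=x_j$ for the segment on axis $j$, and $\psi=x_1x_2$ for the square.

For $g\in\mathcal H_X$, the number $\langle\psi,g\rangle$ is a derivative of $g|_\Theta$ at zero, of order one or two. The Sobolev norm of $g|_\Theta$ of any order $i$ is at most $C_i\|g\|$. The $L_2(\Theta)$ norm of $g$ minus its mean is a constant multiple of $\|\Sigma_\Theta^{1/2}g\|$. We use the embedding $W^{4,2}(\Theta)\subset C^2(\Theta)$ and the interpolation inequality
$$\|\cdot\|_{W^{4,2}}\le C_i\|\cdot\|_{L_2}^{1-4/i}\|\cdot\|_{W^{i,2}}^{4/i}$$
(Adams and Fournier (2003), Chapters 4 and 5). For large $i$, they give some $\beta'\in(\beta,1/2)$ with
$$|\langle\psi,g\rangle|\le C\|\Sigma_\Theta^{1/2}g\|^{2\beta'}\|g\|^{1-2\beta'}.$$
Take $g$ to be the projection of $\psi$ onto the spectral subspace of $\Sigma_\Theta$ for $[0,\epsilon]$. Then $\|g\|\le C\epsilon^{\beta'}$. Summing over dyadic $\epsilon$ yields $\|\Sigma_\Theta^{-\beta}\psi\|\le C$.

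Write $\Sigma_j$ and $\Sigma_\square$ for the operators of the segments and the square. The law of total variance gives
$$\Sigma\ge\tfrac18\Sigma_1+\tfrac18\Sigma_2+\tfrac12\epsilon_s\Sigma_\square+\tfrac14\sum_{j\ge3}w_j\Sigma_j .$$
The $\Sigma_j$ have mutually orthogonal ranges. Since $2\beta<1$, the Löwner–Heinz inequality shows that $\Sigma\ge\Sigma'\ge0$ implies $\|\Sigma^{-\beta}g\|\le\|(\Sigma')^{-\beta}g\|$ for $g$ in the range of $(\Sigma')^\beta$. Apply this to each of the four parts of $f$ to obtain (11). ∎

*Proof of Theorem 4.* We use Fano's lemma, the Varshamov–Gilbert bound and Le Cam's method (Tsybakov (2009), Chapter 2). Step 4 uses the mixture argument of Ingster and Suslina (2003). Throughout, $c_1\le1/32$ is a sufficiently small constant.

*Step 1: a family of models.* Choose orthonormal $y_1,\dots,y_q\in\Omega_Y$. Our conditions on $\Psi$ make $g_l=\{\Psi(y_l)-\Psi(-y_l)\}/2$ orthonormal. Given probabilities $\pi_l$ summing to one, and $f_l\in\mathcal H_X$ with $|f_l(X)|\le\pi_l/2$, define
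$$P_f(Y=\pm y_l\mid X=x)=\{\pi_l\pm f_l(x)\}/2.$$
Assumption 1 holds with $m=\sum_lf_l\otimes g_l$, and
$$M=\sum_lE\{\nabla f_l(X)\otimes\nabla f_l(X)\},\qquad\|\Sigma^{-\beta}m\|_{\rm HS}^2=\sum_l\|\Sigma^{-\beta}f_l\|^2.$$

In each construction, one or two indices are *active*. Every other index $l$ receives its own coordinate $j(l)\ge3$, with
$$f_l=\sqrt{\lambda_l}\,x_{j(l)},\qquad w_{j(l)}=\lambda_l^{1/(p+2\beta)},\qquad\pi_l=2\sqrt{\lambda_l}.$$
This index contributes the eigenvalue $\lambda_l$ to $M$. By admissibility, the inactive indices contribute at most $1/16$ to $\sum_jw_j^p$, at most $1/8$ to $\sum_l\pi_l$, and, by (11), at most $C$ to $\|\Sigma^{-\beta}m\|_{\rm HS}^2$. The active indices share the remaining probability equally, so each has $\pi_l\ge1/4$. All active functions below are bounded by $2\sqrt{\lambda_1}\le1/8$ on the support.

A *block at level $\epsilon$* consists of $d=\lfloor\epsilon^{-p}/8\rfloor$ further coordinates $j$, with $w_j=\epsilon$. We choose their indices so large that $EX_j^2\le\epsilon$. For $\sigma\in\{-1,1\}^d$, put $z_\sigma=d^{-1/2}\sum_j\sigma_ju_j$, summing over the block. By (11), the function $f=\delta\langle z_\sigma,\cdot\rangle$ satisfies $\|\Sigma^{-\beta}f\|\le C$ when $\delta\le\epsilon^\beta$. So does $f=\delta x_1x_2$ when $\delta\le s_n$. All laws below therefore belong to $\mathcal P$ for large $L$.

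If $f,f',f^0$ agree at the inactive indices, direct summation over $Y$ gives

$$
E_{f^0}\Big(\frac{dP_f}{dP_{f^0}}\frac{dP_{f'}}{dP_{f^0}}\Big)=1+\sum_{l\text{ active}}E\Big\{\frac{\pi_l(f_l-f_l^0)(f_l'-f_l^0)}{\pi_l^2-(f_l^0)^2}\Big\}. \tag{12}
$$

The weights $\pi_l/\{\pi_l^2-(f_l^0)^2\}$ are at most 6. In particular,
$$\operatorname{KL}(P_f^n,P_{f^0}^n)\le6n\sum_lE(f_l-f_l^0)^2.$$

*Step 2: the term $r_n/\sqrt{\lambda_k}$.* Make $k$ active and use a block at level $\epsilon_r$. Put
$$\delta=c_1(r_n\wedge\sqrt{\lambda_k}),\qquad f_k=(\lambda_k-\delta^2)^{1/2}x_1+\delta\langle z_\sigma,x\rangle .$$
The spectrum is $\boldsymbol\lambda$, and $\nabla f_k/\sqrt{\lambda_k}$ is a unit eigenfunction for $\lambda_k$.

There are at least $2^{d/8}$ sign vectors at pairwise Hamming distance at least $d/8$. Their eigenfunctions have positive inner products and are at distance at least $\delta/\sqrt{2\lambda_k}$ from each other. The corresponding projections $\Pi$ differ by at least $\delta/(2\sqrt{\lambda_k})$ in norm, and the operators $M$ by at least $\delta\sqrt{\lambda_k}/2$. The pairwise divergences are at most
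$$24n\delta^2\epsilon_r\le24c_1^2\epsilon_r^{-p}\le Cc_1^2d.$$
Fano's lemma gives the lower bound $c(1\wedge r_n/\sqrt{\lambda_k})$ for $\phi_k$. Taking $k=q$ and $k=1$ proves (b).

If $\gamma_k\ge\lambda_k/2$, then $1\wedge\rho_{n,k}\le5(1\wedge r_n/\sqrt{\lambda_k})$, and (a) is proved. Otherwise $k\in\{l,l+1\}$ for some $l$ with $\lambda_l-\lambda_{l+1}=\gamma_k$. Both eigenvalues lie in $[\lambda_k/2,3\lambda_k/2]$, and we make these two indices active.

For $0<\zeta\le\gamma_k/4$, define $\vartheta\in(0,\pi/12]$ by $\sin2\vartheta=2\zeta/\gamma_k$. Rotating $\operatorname{diag}(\lambda_l,\lambda_{l+1})$ through $\pm\vartheta$ gives
$$A_\pm=\begin{pmatrix}a_1&\pm\zeta\\ \pm\zeta&a_2\end{pmatrix},\qquad a_1,a_2\in[\lambda_{l+1},\lambda_l].$$
The eigenvectors are $(\cos\vartheta,\pm\sin\vartheta)$ and $(\mp\sin\vartheta,\cos\vartheta)$, and $\sin\vartheta\ge\zeta/\gamma_k$.

*Step 3: the term $\sqrt{\lambda_k}\,s_n/\gamma_k$.* Take $\zeta=c_1(\gamma_k\wedge\sqrt{\lambda_k}\,s_n)$ and
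$$f_l=b_1x_1\pm\delta x_1x_2,\qquad f_{l+1}=b_2x_2,$$
where $b_1=(a_1-\delta^2EX_2^2)^{1/2}$ and $b_2=(a_2-\delta^2EX_1^2)^{1/2}$.

For $0\le\delta\le16\zeta/\sqrt{\lambda_k}$ we have $\delta^2\le\lambda_k/4$, and hence $b_1,b_2\ge\sqrt{\lambda_k}/2$. By continuity, some $\delta$ in this interval satisfies $b_1\delta/8=\zeta$. By (10), the restriction of $M$ to the plane of $u_1,u_2$ is then $A_\pm$.

Both laws have spectrum $\boldsymbol\lambda$, and their $k$th eigenfunctions are at distance $2\sin\vartheta$. Since $\delta\le16c_1s_n$, their divergence is at most $Cn\delta^2\epsilon_s\le Cc_1^2$. Le Cam's method gives the lower bound $c(1\wedge\sqrt{\lambda_k}\,s_n/\gamma_k)$.

*Step 4: the term $t_n^2/\gamma_k$.* Use a block at level $\epsilon_t$. Take $\zeta=\delta^2=c_1(\gamma_k\wedge t_n^2)$, put $b_i=(a_i-\delta^2)^{1/2}\ge\sqrt{\lambda_k}/2$, and set
$$f_l=b_1x_1+\delta\langle z_\sigma,x\rangle,\qquad f_{l+1}=b_2x_2\pm\delta\langle z_\sigma,x\rangle.$$
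The two gradients have Gram matrix $A_\pm$, so the spectrum is again $\boldsymbol\lambda$. The projections of $\phi_l$ and $\phi_{l+1}$ onto the plane of $u_1,u_2$ are
$$\lambda_l^{-1/2}(b_1\cos\vartheta,\ \pm b_2\sin\vartheta),\qquad\lambda_{l+1}^{-1/2}(\mp b_1\sin\vartheta,\ b_2\cos\vartheta).$$
These do not depend on $\sigma$. Every $\phi_k$ from the plus family is thus at distance at least $\zeta/(2\gamma_k)$ from every $\phi_k$ from the minus family.

Let $\bar P_\pm$ be the uniform mixture over $\sigma$ of the $n$-sample laws in each family. Let $f^0$ have active functions $b_1x_1$ and $b_2x_2$. The weights in (12) then depend only on $X'$. By independence and symmetry, for two members $\sigma,\sigma'$ of one family, (12) equals $1+\delta^2d^{-1}\sum_j\sigma_j\sigma_j'e_j$, with constants $0\le e_j\le12\epsilon_t$. Consequently,
$$1+\chi^2(\bar P_\pm,P_{f^0}^n)\le\prod_j\cosh(n\delta^2e_j/d)\le\exp(72n^2\delta^4\epsilon_t^2/d)\le\exp(Cc_1^2),$$
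where we used $n^2t_n^4\epsilon_t^{2+p}=1$. For small $c_1$, the total variation distance between $\bar P_+$ and $\bar P_-$ is at most $1/2$. This gives the lower bound $c(1\wedge t_n^2/\gamma_k)$. The largest of the bounds from Steps 2–4 proves (a).

For (c), make $q$ active and use a block at level $\epsilon_t$. Compare $f_q^0=0$ with the mixture of $f_q=\sqrt{\lambda_q}\langle z_\sigma,x\rangle$. The ranks are $q-1$ and $q$, and the preceding calculation applies with $\delta^2=\lambda_q\le c_1t_n^2$. ∎

*Proof of Corollary 1.* The upper bounds follow from Theorem 2, and the lower bound in (a) is Theorem 4(a).

For (b), first take $\lambda_l=\lambda+(q-l)\nu$ and $k=q$. This gives the lower bound $c(1\wedge r_n/\sqrt\lambda)$. Next, replace the two largest eigenvalues by $c_*+\nu$ and $c_*$, where $c_*=64^{-1/a}$, and take $k=1$. This gives $c(1\wedge s_n/\nu)$. The condition $q(\lambda+q\nu)^a\le1/64$ ensures that both spectra are admissible and satisfy $\lambda_q\ge\lambda$ and $\nu_q\ge\nu$. ∎

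## References

Adams, R. A. and Fournier, J. J. F. (2003). *Sobolev Spaces*, 2nd ed. Academic Press.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

Blanchard, G. and Mücke, N. (2018). Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.* **18** 971–1013.

Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* **46** 60–89.

Chen, R., Tian, S., Huang, D., Lin, Q. and Liu, J. S. (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777.

Cheng, C., Wei, Y. and Chen, Y. (2020). Tackling small eigen-gaps: Fine-grained eigenvector estimation and inference under heteroscedastic noise. arXiv:2001.04620.

Choi, C. F., Tang, Y. and Li, B. (2026). On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.

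Fukumizu, K. and Leng, C. (2014). Gradient-based kernel dimension reduction for regression. *J. Amer. Statist. Assoc.* **109** 359–370.

Härdle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. *J. Amer. Statist. Assoc.* **84** 986–995.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jirak, M. and Wahl, M. (2020). Perturbation bounds for eigenspaces under a relative gap condition. *Proc. Amer. Math. Soc.* **148** 479–494.

Lee, K.-Y. and Li, L. (2022). Functional sufficient dimension reduction through average Fréchet derivatives. *Ann. Statist.* **50** 904–929.

Li, G., Cai, C., Poor, H. V. and Chen, Y. (2021). Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps. arXiv:2104.03298.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86** 316–342.

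Li, Z., Meunier, D., Mollenhauer, M. and Gretton, A. (2022). Optimal rates for regularized conditional mean embedding learning. *Adv. Neural Inf. Process. Syst.* **35**.

Meunier, D., Shen, Z., Mollenhauer, M., Gretton, A. and Li, Z. (2024). Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** 335–421.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *J. R. Stat. Soc. Ser. B* **64** 363–410.

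Zhu, L., Davis, D., Drusvyatskiy, D. and Fazel, M. (2026). Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082.
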